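# On the separation and strength of Gomory's tableau cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara and Letchford proved that split cuts are $\mathcal{NP}$-hard to separate. Their proof allows arbitrary multipliers, whereas Gomory's fractional and mixed-integer cuts are read from single rows of a simplex tableau. We show that this restriction makes separation no easier. For pure 0-1 programs, it is strongly $\mathcal{NP}$-hard to distinguish instances in which one cut from an optimal tableau yields the integer hull from instances in which all split cuts together leave the LP bound unchanged. Separation of mixed-integer cuts from feasible tableaux is strongly $\mathcal{NP}$-complete even with one integer variable. Moreover, for programs in non-negative variables, every split closure is a face of a tableau closure of a polynomially larger program.

We also prove a positive result for pure integer programs in $n$ non-negative variables. Any split cut whose disjunction has $\beta$-bit coefficients is implied by a sequence of $O(n^2\beta)$ tableau cuts, provided that infeasible bases and rows with integral right hand side may be used. Under the same conventions, fractional tableau cuts polynomially simulate Chvátal-Gomory proofs, and polynomially many rounds of fractional and mixed-integer tableau cuts reach the integer hull.

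**Key words.** cutting planes – Gomory cuts – split cuts – separation – complexity

## 1. Introduction

Gomory's *fractional* cuts [22] and *mixed-integer* (GMI) cuts [23] are often identified with the *Chvátal-Gomory* (CG) cuts [11] and the *split* cuts [13], respectively. The identification is correct only if Gomory's formulae may be applied to arbitrary linear combinations of the constraints. In their textbook form, they are applied to one row of a simplex tableau. We call the results *tableau cuts*. Cornuéjols & Li [14] showed that tableau cuts can define strictly weaker closures than the general classes.

The separation problem is $\mathcal{NP}$-complete for CG cuts (Eisenbrand [19]) and for split cuts (Caprara & Letchford [10]). Hardness does not pass automatically to a subclass, however, and there is reason to hope that tableau cuts are easier. A GMI tableau cut starts from a disjunction on a single variable, and separation for a fixed disjunction is polynomial [5, 10]. Several heuristics search for bases that give violated cuts [9, 16, 20]. To our knowledge, the complexity of this search has remained open.

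We first show that it is hard in a strong sense. Even when a single cut from an optimal tableau solves a 0-1 program, it is $\mathcal{NP}$-hard to find any collection of split cuts that moves the LP bound (Theorem 1). For GMI cuts from feasible bases, separation is hard with just one integer variable (Theorem 2). We then embed every split closure in a tableau closure (Theorem 3). It follows that efficient separation of any superclass of the tableau cuts would solve all 0-1 programs of Chvátal rank one.

Our second question is how much is lost by using only tableau cuts repeatedly. For pure integer programs we show that the number of cuts grows by at most a polynomial factor (Theorem 4). No reformulation or objective row is needed. We do need infeasible bases, and fractional cuts from rows whose right hand side happens to be integral.

Section 2 defines the cuts and recalls how they are related. Section 3 contains the results on separation, Section 4 the positive result, and Section 5 some open questions.

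Following [10], we write the LP relaxation of a mixed-integer linear program (MILP) as
$$P:=\{(x,y)\in\mathbb R^{n+p}: Ax+Gy\le b\},$$
where $x$ is required to be integral and all data are integers. We always assume that the system includes a non-negativity constraint for every variable. The convex hull of the feasible solutions is $P_I$. When $p=0$ we speak of an ILP. The fractional part of $a$ is $\{a\}:=a-\lfloor a\rfloor$. In a graph, $E(S)$ and $\delta(S)$ are the sets of edges with two ends and with one end in $S$, respectively.

## 2. Relationships between tableau cuts and other classes of cuts

A *split cut* is an inequality valid for both $P\cap\{cx\le d\}$ and $P\cap\{cx\ge d+1\}$, for some $c\in\mathbb Z^n$ and $d\in\mathbb Z$. For an ILP, a *CG cut* is an inequality $cx\le\lfloor\delta\rfloor$, where $c\in\mathbb Z^n$ and $cx\le\delta$ is valid for $P$. The points of $P$ satisfying all such cuts form the *split closure* and the *Chvátal closure*, respectively.

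An *integer form* is an affine function of $x$ alone with integral coefficients and constant term. The *slack* of row $i$ is the function $s_i=b_i-a_ix-g_iy$. In particular, each variable is the slack of its non-negativity constraint. A slack is *integer* if it is an integer form.

We specify a *basis* by the set $N$ of rows whose slacks are non-basic. Thus $N$ is any set of $n+p$ rows with linearly independent left hand sides. Its *basic solution* is the point at which these slacks vanish. The basis is *feasible* if that point lies in $P$, and *optimal* if it is also dual feasible for the given objective.

For any basis $N$ and integer form $u$, there is a unique identity
$$u+\sum_{j\in N}\bar a_js_j=\bar b. \tag{1}$$
Put $f_j:=\{\bar a_j\}$ and $f_0:=\{\bar b\}$. For an ILP, the *fractional cut of $u$ at $N$* is
$$\sum_{j\in N}f_js_j-f_0\ge0. \tag{2}$$
It is a CG cut, and its left hand side is the integer form
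$$\lfloor\bar b\rfloor-u-\sum_{j\in N}\lfloor\bar a_j\rfloor s_j. \tag{3}$$
We allow $f_0=0$ in (2). The inequality is then redundant, so this convention has no effect until Section 4.

For a MILP, and when $f_0>0$, the *GMI cut of $u$ at $N$* is the split cut
$$\sum_{s_j\text{ integer}}\min\Big(\frac{f_j}{f_0},\frac{1-f_j}{1-f_0}\Big)s_j+\sum_{s_j\text{ not integer}}\max\Big(\frac{\bar a_j}{f_0},\frac{-\bar a_j}{1-f_0}\Big)s_j\ge1, \tag{4}$$
where the sums range over $N$. For an ILP it dominates (2). It always dominates the *intersection cut* of Balas [4], which uses the second formula for every $j$.

**Definition 1.** *The cut (2) or (4) is a* tableau cut *if $u$ is the slack of a row outside $N$. In that case, (1) is the row of $u$ in the simplex tableau.*

Some authors treat only the components of $x$ as integer in (4). With that convention, GMI tableau cuts from rows of 0-1 variables are *strengthened lift-and-project cuts* [5, 6]. Theorems 1 and 2 hold under either convention.

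We will use the following known facts.

**Lemma 1.**

(a) *Any split cut from a disjunction $(cx\le d)\vee(cx\ge d+1)$ is implied by the rows of $P$ together with the GMI cuts of the form $cx$ at no more than $n+p+1$ bases.*

(b) *For an ILP with $P\ne\emptyset$, any CG cut with left hand side $cx$ is implied by the rows of $P$ together with the fractional cut of $cx$ at a basis optimal for maximizing $cx$.*

(c) *Both closures are unchanged if the encoding length of $c$ is bounded by a suitable fixed polynomial in that of $(A,G,b)$.*

*Proof.* The convex hull of the two sides of a split is described by the rows of $P$ and the intersection cuts of $cx$ at those bases, feasible or not, for which $d<\bar b<d+1$ (see [1] or [12, Theorem 5.5]). Part (a) follows by Carathéodory's theorem. Part (b) follows from (3), since $\bar a_j\ge0$ at an optimal basis. For (c), see [17] and [12, Chapter 5]. □

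The cuts in Lemma 1 need not be tableau cuts, because $cx$ need not be the slack of any row.

## 3. Separation

### 3.1. Known results

The *separation problem* for a class of cuts asks whether a given point of $P$ violates a cut in the class. Besides [10, 19], three results are close to ours. Mahajan & Ralphs [27] showed that it is $\mathcal{NP}$-complete to decide whether a single disjunction proves infeasibility. Cornuéjols & Li [15] and Lee [26] proved hardness of deciding whether the Chvátal closure and the split closure, respectively, are empty. All of these results allow arbitrary disjunctions or multipliers.

### 3.2. Hardness at an optimal vertex

The following reduction uses the freedom to choose among the bases of one degenerate vertex. It also repeats coordinates in order to penalize errors, a device familiar from reductions to the closest vector problem [3].

**Theorem 1.** *Suppose we are given a pure 0-1 minimization problem whose LP bound is $0$, an optimal vertex $v$ of $P$ with exactly one fractional variable $z$, and an optimal point $x^*\in P$. It is strongly $\mathcal{NP}$-hard to distinguish between the following cases.*

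(a) *At some optimal basis with basic solution $v$, the fractional and GMI cuts from the row of $z$ coincide. Adding this one cut to $P$ yields $P_I$ and raises the bound to $1$.*

(b) *The point $x^*$ satisfies every split cut, so that the split closure gives the bound $0$.*

*Proof.* We reduce from exact cover by 3-sets [21]. Given triples $S_1,\dots,S_m\subseteq\{1,\dots,3k\}$, this problem asks whether $k$ of them partition the ground set.

Put $q:=4k+6$. Introduce binary variables $z$, $t$ and $w$. For each $j=0,\dots,m$, introduce a group of $q$ binary variables and denote its sum by $X_j$. For each element $i$, introduce another group of $q$ binary variables, with sum $U_i$. Define
$$L_0:=q(z+X_0)-\sum_{i=1}^{3k}U_i,\qquad L_j:=qX_j+\sum_{i\in S_j}U_i\quad(j\ge1),$$
$$\sigma_0:=(q-1)(1-w)+h_0t-L_0,\qquad \sigma_j:=h_1t-L_j\quad(j\ge1),$$
where
$$h_0:=3-\frac q2+\frac{q(q-3k)}2,\qquad h_1:=2+\frac{q(q+3)}2.$$
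The problem is to minimize $w$ subject to the 0-1 bounds and
$$t+w\le1,\qquad 0\le\sigma_j\le4t\quad(j=0,\dots,m). \tag{5}$$
All data are integers of size $O(k^2)$.

Let $v$ have $z=(q-1)/q$ and all other variables zero. Every $\sigma_j$ vanishes there, and $v$ is an optimal vertex. Let $x^*$ have $t=1$, $w=0$ and all other variables equal to $1/2$. Every $\sigma_j$ equals $2$ there, so $x^*$ is also feasible and optimal.

*Claim 1. If an exact cover exists, then (a) holds.*

Let $C$ index the cover and put $C_0:=C\cup\{0\}$. For each $j\in C$, select one variable from the group of one element of $S_j$. Take as non-basic the slacks $\sigma_j$ for $j\in C_0$, and all variables other than $z$ and the $k$ selected ones.

When the non-basic variables are zero, the equations $\sigma_j=0$ for $j\in C$ force the selected variables to zero, and $\sigma_0=0$ then determines $z$. So this is a basis, with basic solution $v$. It is optimal because the objective $w$ is itself non-basic.

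Now add the definitions of the $\sigma_j$ over $C_0$. The $U_i$ cancel, and $h_0+kh_1=(k+1)q^2/2$. Dividing by $q$ gives
$$z+\sum_{j\in C_0}X_j-\frac{(k+1)q}{2}\,t+\frac{q-1}{q}\,w+\frac1q\sum_{j\in C_0}\sigma_j=\frac{q-1}{q}.$$
Apart from $z$, this identity involves only non-basic quantities, so it is the tableau row of $z$. Whether or not the $\sigma_j$ are treated as integer in (4), both (2) and (4) become
$$\sum_{j\in C_0}\sigma_j\ge(q-1)(1-w). \tag{6}$$

By (5), the left hand side of (6) is at most $4(k+1)t\le(q-2)(1-w)$. Hence (6) forces $w=1$ and $t=0$. Then all $\sigma_j$ vanish, which forces all remaining variables to zero. The resulting point is integral and feasible, and it is the only point of $P$ satisfying (6). This proves the claim.

*Claim 2. If $x^*$ violates a split cut, then an exact cover exists.*

Let the disjunction be $(cx\le d)\vee(cx\ge d+1)$. Since $x^*$ is half-integral and satisfies neither term, $cx^*=d+1/2$.

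Consider the face $F:=P\cap\{t=1,\ w=0\}$. In the remaining coordinates,
$$F-x^*=\{\Delta:\ \|\Delta\|_\infty\le1/2,\ \ |L_j(\Delta)|\le2\ \ (j=0,\dots,m)\}.$$
This set is symmetric about the origin. If $c\Delta$ reached $1/2$ on it, then $x^*$ would be the midpoint of two points of $P$, one on each side of the disjunction. Thus $\max c\Delta<1/2$.

By LP duality, there are real vectors $\mu$ and $\nu$ such that, on these coordinates,
$$c=\sum_{j=0}^m\frac{\mu_j}{q}L_j+\nu,\qquad \frac2q\|\mu\|_1+\frac12\|\nu\|_1<\frac12.$$
In particular, $\|\nu\|_1<1$ and $\|\mu\|_1<k+3/2$.

Regard $z$ as a member of the group of $X_0$. The vector $c-\nu$ is constant on each group. Since $c$ is integral and $\|\nu\|_1<1$, both $c$ and $\nu$ are constant on each group. Denote their values by $\gamma_j$ and $\varepsilon_j$ on the group of $X_j$, and by $\eta_i$ and $\varepsilon'_i$ on the group of $U_i$. Each group has at least $q$ members, so
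$$\sum_j|\varepsilon_j|+\sum_i|\varepsilon'_i|<1/q. \tag{7}$$
As $\gamma_j=\mu_j+\var_j$ with $\var_j=\varepsilon_j$, and $\gamma$ is integral, we get $\|\gamma\|_1\le k+1$.

Comparing coefficients on the group of $U_i$ gives
$$q\eta_i-\sum_{j:\,i\in S_j}\gamma_j+\gamma_0=q\varepsilon'_i-\sum_{j:\,i\in S_j}\varepsilon_j+\varepsilon_0.$$
The left hand side is an integer. By (7), the right hand side has absolute value less than one, so both sides vanish. Since $\|\gamma\|_1<q$, it follows that $\eta_i=0$ and
$$\sum_{j:\,i\in S_j}\gamma_j=\gamma_0\qquad(i=1,\dots,3k). \tag{8}$$

Only the group containing $z$ has odd size. Since $cx^*$ is not an integer, $\gamma_0$ is odd. After changing signs if necessary, assume $\gamma_0\ge1$. Summing (8) over $i$ gives $\sum_{j\ge1}\gamma_j=k\gamma_0$, whence
$$(k+1)\gamma_0=\sum_{j=0}^m\gamma_j\le\|\gamma\|_1\le k+1.$$
Therefore $\gamma_0=1$ and $\gamma\ge0$. Now (8) describes an exact cover. □

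In case (a) the cut is violated by $x^*$. Moreover, a basis and a row form a short certificate for a violated tableau cut. We obtain two corollaries.

**Corollary 1.** *For pure 0-1 programs, separation is strongly $\mathcal{NP}$-complete for fractional tableau cuts and for GMI tableau cuts. This holds whether one allows all bases, feasible bases, or only the optimal bases of a given vertex, and even if the source variable is prescribed. Separation of strengthened lift-and-project cuts is strongly $\mathcal{NP}$-hard.*

**Corollary 2.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm that outputs split cuts for $P$ improves the LP bound on every 0-1 program in which one cut from an optimal tableau closes a positive integrality gap.*

For Corollary 2, one distinguishes (a) from (b) by adding the cuts returned and solving the LP.

Thus the polynomial separation of lift-and-project cuts [5] does not extend to their strengthened versions, even when the initial disjunction is fixed.

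### 3.3. Separation with one integer variable

If the only integer variable is binary, then tableau cuts involve no strengthening. By Lemma 1(a), the GMI tableau cuts from all bases describe $P_I$ together with the rows of $P$. One can therefore decide in polynomial time whether any of them is violated. Insisting on feasible bases changes this.

**Theorem 2.** *Separation of GMI tableau cuts from feasible bases is strongly $\mathcal{NP}$-complete for MILPs with one integer variable, which is binary. The same holds for the corresponding intersection cuts.*

*Proof.* As in [10], we use the max-cut problem. Given a graph $(V,E)$ and an integer $K\ge0$, it asks whether $|E\setminus\delta(S)|\le K$ for some $S\subseteq V$.

Put $h:=|V|$ and $D:=4h(|E|+K)+2h$. Take a binary variable $z$ and non-negative continuous variables $y_i$ ($i\in V$) and $y_e$ ($e\in E$). Impose
$$r_i:=1+\sum_{e\in\delta(\{i\})}y_e-y_i\ge0\quad(i\in V),\qquad D(2z-1)=\sum_{i\in V}y_i-\sum_{e\in E}y_e.$$
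The equation is written as two rows, whose slacks vanish on $P$.

Consider a vertex with $0<z<1$. Its $y$-part is a vertex of $\{y\ge0:r\ge0\}$. For each $i$, at least one of $y_i$ and $r_i$ is positive. If some $y_e$ were positive, we could perturb it in both directions and absorb the change in a positive quantity at each end of $e$. Hence all $y_e$ vanish, and $(y_i)_{i\in V}$ is the incidence vector of a set $S$. Conversely, every $S$ gives such a vertex.

At this vertex the non-basic slacks must be all $y_e$, the $r_i$ with $i\in S$, the $y_i$ with $i\notin S$, and one of the two slacks of the equation. On $P$, the row of $z$ reads
$$z+\frac{T^--T^+}{2D}=\frac{D+|S|}{2D},$$
where
$$T^+:=\sum_{i\notin S}y_i+\sum_{e\in E(S)}y_e,\qquad T^-:=\sum_{i\in S}r_i+\sum_{e\in E(V\setminus S)}y_e.$$
The rows of $z$ and $1-z$ give the same cut. On $P$, both the GMI cut and the intersection cut are
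$$\frac{T^-}{D+|S|}+\frac{T^+}{D-|S|}\ge1. \tag{9}$$

Define the point to be separated by
$$y_e=4h,\qquad y_i=\tfrac12+2h\deg(i),\qquad z=\tfrac12+\tfrac{h}{4D}.$$
It belongs to $P$ and has $r_i=y_i$ for all $i$. Consequently,
$$T^++T^-=h/2+4h\,\big(|E|+|E\setminus\delta(S)|\big).$$
If $|E\setminus\delta(S)|\le K$, this is less than $D-h$, and (9) is violated. Otherwise it exceeds $D+h$, and (9) holds. □

### 3.4. Separation of larger classes

A hard class of cuts is sometimes contained in a tractable one, as Theorem 2 illustrates. The next result shows that a tractable superclass of the GMI tableau cuts, for general MILPs, would also provide one for all split cuts.

**Theorem 3.** *From any MILP one can construct in polynomial time a MILP with additional integer variables $\xi$, one of which is called $z$, whose relaxation $\hat P$ satisfies $\hat P\cap\{\xi=0\}=P\times\{0\}$. It has the following properties.*

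(a) *A point $(x,y)\in P$ lies in the split closure of $P$ if and only if $(x,y,0)$ satisfies the GMI cuts from the row of $z$ at all feasible bases of $\hat P$.*

(b) *For an ILP, the same holds with the Chvátal closure and fractional cuts.*

*Proof.* Number the rows other than the non-negativity constraints $1,\dots,m$. In this proof, let $(A,G,b)$ refer to these rows only.

Consider identity (1) for a form $u=cx$, with $c$ bounded as in Lemma 1(c). For $i=1,\dots,m$, put $\lambda_i:=\bar a_i$ if $i\in N$ and $\lambda_i:=0$ otherwise. Comparing coefficients shows that (1) is
$$\lambda Ax+\lambda Gy+\sum_{i=1}^m\lambda_is_i=\lambda b, \tag{10}$$
with the integral part $cx$ split off. Applying Gomory's formulae to the terms of (10) therefore gives the cuts of $cx$ at $N$.

By Cramer's rule, there is a polynomially bounded $\beta$ such that every $\lambda$ arising in this way has the form $\lambda_i=k_i/k_0$. Here $k_0,\dots,k_m$ are integers of absolute value less than $2^\beta$, and $k_0>0$. We let the choice of a basis spell out their binary digits.

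Apart from non-negativity, $\hat P$ has a row $(i,l)$ for each $0\le i\le m$ and $1\le l\le\beta$, and one further row $*$. For $i\ge1$, row $(i,\beta)$ is the original row $i$, extended by the new columns below. The other rows contain no original variables. Their right hand sides are zero, except that row $(0,\beta)$ has right hand side $M:=2^\beta\|b\|_1$.

Write $e_{(i,l)}$ and $e_*$ for the unit columns, and put $e_{(i,0)}:=0$. The variable $z$ has column $e_{(0,\beta)}$. For each $(i,l)$ and each digit $d\in\{-1,0,1\}$, add two variables with columns
$$\pm\big(e_{(i,l)}-2e_{(i,l-1)}-d\,e_*\big). \tag{11}$$
All new variables are non-negative and integer. Setting them to zero recovers $P$.

Given $\lambda$, write $k_i=\sum_l d_{il}2^{\beta-l}$ with $d_{il}\in\{-1,0,1\}$. For each $(i,l)$, choose a column (11) with $d=d_{il}$. Together with the column of $z$, these form a square matrix $B$.

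A row vector $\rho$ is orthogonal to the chosen columns (11) exactly when
$$\rho_{(i,l)}=2\rho_{(i,l-1)}+d_{il}\rho_*\qquad\text{for all }(i,l),$$
where $\rho_{(i,0)}:=0$. Such a vector is determined by $\rho_*$ and has $\rho_{(i,\beta)}=k_i\rho_*$. Its product with the column of $z$ is $k_0\rho_*$. Hence $B$ is nonsingular. The row of $B^{-1}$ belonging to $z$ has $\rho_{(0,\beta)}=1$ and $\rho_{(i,\beta)}=\lambda_i$ for $i\ge1$.

In the basic solution, $z=M+\lambda b\ge0$. We can make every other basic variable non-negative by choosing the sign in (11), which does not affect $\rho$. So the basis is feasible.

The tableau row of $z$ is (10) with three kinds of additions:

- terms in $\xi$ and in slacks that vanish when $\xi=0$;
- the integer slack of row $(0,\beta)$, with coefficient $1$;
- the integer $M$ on the right hand side.

On the face $\xi=0$, its cuts therefore coincide with those of (10). By Lemma 1, a point of $P$ satisfying all these cuts lies in the corresponding closure.

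Conversely, setting $\xi=0$ in a split cut or CG cut for $\hat P$ gives a cut of the same type for $P$. □

**Corollary 3.** *Suppose that a polynomial-time algorithm, given any ILP and a rational point of its relaxation, either returns a violated inequality valid for the integer hull or correctly reports that no fractional tableau cut from a feasible basis is violated. Then 0-1 programs whose Chvátal closure equals $P_I$ can be solved in polynomial time. The same holds with GMI cuts in place of fractional cuts.*

*Proof.* Given $x^*\in P$, run the algorithm on $\hat P$ and $(x^*,0)$. If it returns an inequality, setting $\xi=0$ separates $x^*$ from $P_I$. Otherwise $x^*\in P_I$, by Theorem 3. The equivalence of separation and optimization [25] completes the proof. □

Del Pia [18] has shown that feasibility for this class of 0-1 programs is as hard as certain lattice problems. So a tractable superclass of the tableau cuts is unlikely.

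## 4. Deriving split cuts from tableau cuts

From now on we consider ILPs only.

**Definition 2.** *A* tableau derivation *starts from the system defining $P$ and repeatedly appends a tableau cut of the current system. Any basis may be used. A fractional cut is appended with slack (3), even if $f_0=0$. A GMI cut is first multiplied by the least common denominator of its coefficients. Rows are never deleted, and no other rows may be added.*

The last restriction is what makes the question non-trivial. If one could add a row with left hand side $cx$, or use $cx$ as an objective row, then Lemma 1 would apply at once.

Fix a basis $N$ and number its non-basic slacks $s_1,\dots,s_n$. The *class* of an integer form $u$ is
$$\langle u\rangle:=(f_0,f_1,\dots,f_n)\in(\mathbb R/\mathbb Z)^{n+1},$$
computed from (1). We always represent its entries in $[0,1)$. The map $u\mapsto\langle u\rangle$ is additive, and it vanishes on the $s_j$ and on integer constants.

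The classes form Gomory's group of fractional rows [24]. Heuristics such as reduce-and-split [2] also seek good integer combinations of tableau rows, but they form the combinations explicitly. We will show that pivoting and cutting can perform the additions that are needed.

For a class $f$, let
$$\varphi_f:=\sum_{j=1}^nf_js_j-f_0.$$
By (3), this is an integer form, and $\langle\varphi_f\rangle=-f$. If $f_0>0$, let $\Gamma(f)$ denote the corresponding GMI cut,
$$\sum_{j=1}^n\psi_{f_0}(f_j)s_j\ge1,\qquad\psi_a(\tau):=\min\Big(\frac\tau a,\frac{1-\tau}{1-a}\Big).$$
Note that $\Gamma(-f)=\Gamma(f)$.

The *support* of $f$ is $\{j\ge1:f_j\ne0\}$. If it is empty, then the constant $-f_0$ is an integer form, so $f=0$.

**Definition 3.** *A non-zero class $f$ is* present *if both $\varphi_f$ and $\varphi_{-f}$ are slacks of rows of the current system.*

If some row has a slack of class $f\ne0$, then two fractional cuts at $N$ make $f$ and $-f$ present. The first has slack $\varphi_f$. The second, read from the row of $\varphi_f$, has slack $\varphi_{-f}$.

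**Lemma 2.** *Suppose that $f$ and $g$ are present, that their supports intersect, and that $f+g\ne0$. Then three fractional tableau cuts make $f+g$ present. One is read at a basis adjacent to $N$, and the other two at $N$.*

*Proof.* Let $j$ lie in both supports. Replacing $(f,g)$ by $(-f,-g)$ if necessary, assume $f_j+g_j\ge1$.

Since $f_j>0$, we may pivot so that $\varphi_f$ becomes non-basic in place of $s_j$. The slack $\varphi_{-g}$ remains basic, because $-g\ne f$. When it is expressed in the new non-basic slacks, its coefficient on $\varphi_f$ is
$$\frac{1-g_j}{f_j}\in(0,1].$$
The corresponding entry of its tableau row therefore lies in $[-1,0)$ and rounds down to $-1$. By (3), the fractional cut from this row has slack
$$\lfloor\bar b\rfloor-\varphi_{-g}+\varphi_f-\sum_{i\ne j}\lfloor\bar a_i\rfloor s_i.$$
With respect to the original basis $N$, this form has class $-g-f$. Two cuts at $N$ finish the job. □

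Lemma 2 does not apply to classes with disjoint supports. The next lemma shows that such classes need not be added.

**Lemma 3.** *Let $f=f^1+\dots+f^r$, where the classes $f^i$ have pairwise disjoint supports.*

(a) *The inequalities $\varphi_{f^i}\ge0$ imply $\varphi_f\ge0$.*

(b) *If $f_0>0$, then $\Gamma(f)$ is implied by $s\ge0$ and the cuts $\Gamma(f^i)$ with $f^i_0>0$.*

*Proof.* For (a), we have $\varphi_f-\sum_i\varphi_{f^i}=\sum_if^i_0-f_0\ge0$.

For (b), by induction it suffices to treat $f=g+h$. If $h_0=0$, then $\Gamma(f)$ is $\Gamma(g)$ with extra non-negative terms on the left. The case $g_0=0$ is symmetric.

Otherwise, put $a:=g_0$ and $a':=h_0$. Since $f_0>0$, we have $a+a'\ne1$. Negating all three classes if necessary, assume $a+a'<1$, so that $f_0=a+a'$. Comparing the two terms of the minimum separately gives
$$\psi_{a+a'}(\tau)\ge\frac a{a+a'}\,\psi_a(\tau),\qquad\psi_{a+a'}(\tau)\ge\frac{a'}{a+a'}\,\psi_{a'}(\tau)$$
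for all $\tau\in[0,1)$. The supports are disjoint, so the convex combination of $\Gamma(g)$ and $\Gamma(h)$ with weights $a/(a+a')$ and $a'/(a+a')$ dominates $\Gamma(f)$. □

We can now prove the main result of this section.

**Theorem 4.** *Consider an ILP in $n$ non-negative variables with $P\ne\emptyset$. Let $c\in\mathbb Z^n$ and let $\beta\ge1$ be an integer with $\|c\|_\infty<2^\beta$.*

(a) *Any CG cut with left hand side $cx$ is implied by the system obtained from a tableau derivation with at most $11n\beta$ cuts, all fractional. Each is read at a fixed basis optimal for maximizing $cx$ over $P$, or one pivot away from it.*

(b) *Any split cut from a disjunction on $cx$ is implied by the system obtained from a tableau derivation with at most $12n(n+1)\beta$ cuts.*

*Proof.* Fix any basis $N$. We first show that $2n+9n\beta$ fractional cuts suffice to express $\langle cx\rangle$ as a sum of present classes with pairwise disjoint supports.

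Each $x_k$ is a slack. So at most $2n$ cuts make all non-zero classes $\pm\langle x_k\rangle$ present.

Write $c=\sum_{l=1}^\beta2^{\beta-l}d^l$, where $d^l\in\{-1,0,1\}^n$. Put $c^0:=0$ and $c^l:=2c^{l-1}+d^l$, so that $c^\beta=c$. For $l=0,\dots,\beta$, we construct a list of present classes with pairwise disjoint supports and sum $\langle c^lx\rangle$. Such a list has at most $n$ members. For $l=0$, the list is empty.

To pass from $l-1$ to $l$, take two copies of each member of the list, and append the non-zero classes among $d^l_k\langle x_k\rangle$ for $k=1,\dots,n$. This gives at most $3n$ present classes with the correct sum. While two members have intersecting supports, replace them by their sum using Lemma 2, or delete both if the sum is zero.

Each such step shortens the list and costs at most three cuts. Thus each value of $l$ costs at most $9n$ cuts, which proves the assertion.

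For (a), apply this construction at an optimal basis, and use Lemmas 3(a) and 1(b).

For (b), apply it at each of the at most $n+1$ bases supplied by Lemma 1(a). These remain bases when rows are appended. For each member $f$ of a final list with $f_0>0$, read $\Gamma(f)$ from the row of $\varphi_{-f}$. This adds at most $n$ cuts per basis. By Lemma 3(b), the GMI cut of $cx$ at each of these bases is then implied, and hence so is the split cut. □

The bounds do not depend on the number of rows or the size of their entries. Moreover, a split cut for a polyhedron remains a split cut for any smaller polyhedron, and likewise for CG cuts. So the theorem can be applied repeatedly.

**Corollary 4.** *Suppose that an inequality is derived for an ILP by $L$ successive CG cuts whose left hand sides have $\beta$-bit coefficients. Then it also follows from a tableau derivation with at most $11n\beta L$ fractional cuts. This derivation has polynomial encoding length and can be computed in polynomial time from the given one.*

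*Proof.* Apply Theorem 4(a) to each cut in turn, stopping if the current polyhedron becomes empty.

It remains to bound the entries. Every slack created in one application has the form $\sum_j\alpha_js_j-\alpha_0$, with all $\alpha_j\in[0,2)$. This is clear for the $\varphi_f$. For the intermediate cut in Lemma 2, it follows by writing that cut in the form (2) and substituting for $\varphi_f$. Thus one application multiplies the largest absolute entry of the system by at most $2n+2$. The computation requires only $L$ linear programs and polynomially many pivots. □

Fractional cuts are CG cuts, so the converse simulation is immediate. Hence Gomory's fractional rule, under Definition 2, is polynomially equivalent to Chvátal's as a method of proof.

Finally, let a *round* consist of appending all fractional and GMI tableau cuts of the current system, as in Definition 2.

**Corollary 5.** *For any ILP in non-negative variables, polynomially many rounds of tableau cuts yield $P_I$. If $n$ is fixed, then a tableau derivation with polynomially many cuts yields $P_I$. Both bounds are in terms of the encoding length of the ILP.*

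*Proof.* Bhardwaj & Narayanan [8, Proposition 1] show that polynomially many rounds of split cuts reach $P_I$, even when all disjunctions have polynomially bounded encoding length. By Theorem 4(b), each such round is dominated by polynomially many rounds of tableau cuts.

For fixed $n$, the same authors [7, Theorem 1.4] show that $P_I$ is reached by a sequence of split cuts of polynomial total encoding length. By Lemma 1(c) and Carathéodory's theorem, each of these cuts is implied by the preceding relaxation and at most $n+1$ split cuts whose disjunctions have polynomial encoding length. Apply Theorem 4(b) to those cuts. □

Corollary 5 bounds numbers of rounds and cuts only. We do not bound the encoding length of nested GMI cuts.

## 5. Conclusion

Restricting Gomory's formulae to tableau rows does not make separation easier, even at one optimal vertex of a 0-1 program. For pure integer programs, under Definition 2, it also increases the length of a split cut proof by only a factor polynomial in the dimension and the bit length of the disjunctions.

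Three questions remain about the positive result. First, can it be obtained using only rows with fractional right hand side? Second, does Theorem 4(a) remain true if every basis must be feasible for the current system? Third, do GMI tableau cuts polynomially simulate split cuts in mixed 0-1 programs? Our proof of Lemma 2 uses the integrality of the new slacks, so the last question needs a different argument.

## References

[1] K. Andersen, G. Cornuéjols & Y. Li, "Split closure and intersection cuts", *Math. Program.*, vol. 102, pp. 457–493, 2005.

[2] K. Andersen, G. Cornuéjols & Y. Li, "Reduce-and-split cuts: improving the performance of mixed-integer Gomory cuts", *Management Sci.*, vol. 51, pp. 1720–1732, 2005.

[3] S. Arora, L. Babai, J. Stern & Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations", *J. Comput. Syst. Sci.*, vol. 54, pp. 317–331, 1997.

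[4] E. Balas, "Intersection cuts – a new type of cutting planes for integer programming", *Oper. Res.*, vol. 19, pp. 19–39, 1971.

[5] E. Balas, S. Ceria & G. Cornuéjols, "A lift-and-project cutting plane algorithm for mixed 0-1 programs", *Math. Program.*, vol. 58, pp. 295–324, 1993.

[6] E. Balas & M. Perregaard, "A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming", *Math. Program.*, vol. 94, pp. 221–245, 2003.

[7] A. Bhardwaj & V. Narayanan, "Split cuts in fixed integer dimensions", arXiv:2611.02169, 2026.

[8] A. Bhardwaj & V. Narayanan, "A polynomial bound on split rank", arXiv:2611.16231, 2026.

[9] P. Bonami, "On optimizing over lift-and-project closures", *Math. Program. Comput.*, vol. 4, pp. 151–179, 2012.

[10] A. Caprara & A.N. Letchford, "On the separation of split cuts and related inequalities", *Math. Program.*, vol. 94, pp. 279–294, 2003.

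[11] V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems", *Discr. Math.*, vol. 4, pp. 305–337, 1973.

[12] M. Conforti, G. Cornuéjols & G. Zambelli, *Integer Programming*. Springer, 2014.

[13] W. Cook, R. Kannan & A. Schrijver, "Chvátal closures for mixed integer programming problems", *Math. Program.*, vol. 47, pp. 155–174, 1990.

[14] G. Cornuéjols & Y. Li, "Elementary closures for integer programs", *Oper. Res. Lett.*, vol. 28, pp. 1–8, 2001.

[15] G. Cornuéjols & Y. Li, "Deciding emptiness of the Gomory-Chvátal closure is NP-complete, even for a rational polyhedron containing no integer point", *Proc. IPCO*, 2016.

[16] S. Dash & M. Goycoolea, "A heuristic to generate rank-1 GMI cuts", *Math. Program. Comput.*, vol. 2, pp. 231–257, 2010.

[17] S. Dash, O. Günlük & A. Lodi, "MIR closures of polyhedral sets", *Math. Program.*, vol. 121, pp. 33–60, 2010.

[18] A. Del Pia, "0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems", arXiv:2610.10911, 2026.

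[19] F. Eisenbrand, "On the membership problem for the elementary closure of a polyhedron", *Combinatorica*, vol. 19, pp. 297–300, 1999.

[20] M. Fischetti & D. Salvagnin, "A relax-and-cut framework for Gomory mixed-integer cuts", *Math. Program. Comput.*, vol. 3, pp. 79–102, 2011.

[21] M.R. Garey & D.S. Johnson, *Computers and Intractability*. Freeman, 1979.

[22] R.E. Gomory, "Outline of an algorithm for integer solutions to linear programs", *Bulletin of the AMS*, vol. 64, pp. 275–278, 1958.

[23] R.E. Gomory, "An algorithm for the mixed integer problem", Report RM-2597, RAND Corporation, 1960.

[24] R.E. Gomory, "An algorithm for integer solutions to linear programs". In R.L. Graves & P. Wolfe (eds.) *Recent Advances in Mathematical Programming*. McGraw-Hill, 1963.

[25] M. Grötschel, L. Lovász & A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[26] D. Lee, "On the NP-hardness of deciding emptiness of the split closure of a rational polytope in the 0,1 hypercube", *Discr. Optim.*, vol. 32, pp. 11–18, 2019.

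[27] A. Mahajan & T. Ralphs, "On the complexity of selecting disjunctions in integer programming", *SIAM J. Optim.*, vol. 20, pp. 2181–2198, 2010.
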